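# RANDOM LABELS BEAT CLUSTERS: THE VALUE OF LABEL RESAMPLING IN DIVIDE-AND-CONQUER DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Divide-and-conquer diffusion (DC-DPM) splits a dataset into $L$ classes and denoises with class-specific Gaussian kernels. The class label is either fixed for the whole trajectory (FC) or redrawn at every step (LD), and both samplers converge for every partition. This paper asks what redrawing the label is worth, and which partition makes the most of it. We study the trajectory KL error with exact denoisers on a fine geometric noise grid. For large datasets FC gains nothing at leading order, while LD can gain a factor linear in $L$. We prove that no dataset and no partition does better than linear. For nearly orthogonal high-dimensional data we find the exact optimum over all partitions: the error of DDPM is multiplied by $2(L-1-\log L)/(L-1)^2$. Uniformly random labels attain this optimum, whereas well-separated clusters gain nothing. We also determine the optimum for exponentially many random points on a sphere.

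## 1 INTRODUCTION

Diffusion models generate data by reversing a noising process in finitely many steps. On a finite dataset the true reverse kernel is a Gaussian mixture with one component per data point. DDPM (Ho et al., 2020) replaces it by a single Gaussian.

The cost of this replacement is now well understood. Reeves & Pfister (2025) expressed it exactly through the minimum mean-square error (MMSE). Aghapour & Bayraktar (2026) and Wainwright (2026) obtained dimension-free bounds governed by entropy. For $N$ data points and relative step size $h$, the resulting error is of order $h\log N$.

The DC-DPM paper (Anonymous) proposes an intermediate kernel with one Gaussian per class. It offers two samplers. The *fixed class* sampler (FC) draws a label once. The *label diffusion* sampler (LD) redraws the label from its posterior at every step, which requires a second network. The convergence proof for LD bounds its error by an average of classwise errors. It therefore cannot detect an advantage of LD over FC, and it does not rank partitions.

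In this paper, we determine how large that advantage can be. First, we find the leading term of the LD error, with a remainder that is uniform over datasets, dimensions and partitions. Second, we show that the ratio of the LD error to the DDPM error is at least $1/(4L)-o(1)$ for every large dataset and every partition. Third, we compute the smallest possible ratio in two high-dimensional models. For nearly orthogonal data it is

$$\rho(L)=\frac{2(L-1-\log L)}{(L-1)^2}=2\int_0^\infty\frac{dr}{(1+r)(1+Lr)^2}<\frac2L. \tag{1}$$

The integral defines $\rho$ on $[1,\infty)$, with $\rho(1)=1$. Random labels attain the optimum. Ten random labels divide the error of LD by about six, while the same labels leave the error of FC asymptotically unchanged.

Appendix A contains complete proofs.

## 2 BACKGROUND: DIVIDE-AND-CONQUER KERNELS AND THEIR ERROR

### 2.1 TRANSITION KERNELS

Let $y_1,\dots,y_N\in\mathbb R^d$ be distinct, with $N\ge3$, and put $n=\log N$. Each point has a label in $\{1,\dots,L\}$, where $L\le N$. Class $l$ has $N_l=b_lN$ points, and empty classes are ignored. Let $J$ be a uniform index, $Y=y_J$, and $\ell$ the label of $Y$. We write $H$ for Shannon entropy and $\|\cdot\|$ for the Euclidean or Frobenius norm.

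For the noisy sample $x_t\sim\mathcal N(\alpha_tY,\sigma_t^2\mathbf I)$, set $\gamma=\alpha_t^2/\sigma_t^2$ and $z_\gamma=\alpha_tx_t/\sigma_t^2$. In these coordinates the exact reverse process is

$$z_\gamma=\gamma Y+B_\gamma,$$

where $B$ is an independent Brownian motion.

Given $z_\gamma$, the posterior weight $w_i$ of $y_i$ is proportional to $\Lambda(y_i)$, where $\Lambda(y)=\exp(\langle y,z_\gamma\rangle-\gamma\|y\|^2/2)$. Let $\bar y$ and $\Sigma$ be the posterior mean and covariance. Let $a_l$ be the posterior probability of class $l$, and let $\bar y^l$ and $\Sigma^l$ be the posterior mean and covariance within that class.

Over a step from $\gamma$ to $\gamma+\Delta$, the true, DDPM and LD laws of the increment of $z$ are

$$p=\sum_iw_i\,\mathcal N(\Delta y_i,\Delta\mathbf I),\qquad \tilde p=\mathcal N(\Delta\bar y,\Delta\mathbf I),\qquad \hat p=\sum_la_l\,\mathcal N(\Delta\bar y^l,\Delta\mathbf I).$$

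FC draws class $l$ with probability $b_l$ and runs DDPM on that class. All denoisers and class probabilities are exact throughout.

### 2.2 TRAJECTORY ERROR

We use the grid $\gamma_k=(1+h)^{k+\omega}$, $k\in\mathbb Z$, which is uniform in log signal-to-noise ratio. The offset $\omega$ is uniform on $[0,1]$. Summing the one-step errors and averaging over $\omega$ gives

$$\mathcal E_{\rm LD}(h)=\frac1{\log(1+h)}\int_0^\infty\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)\,\frac{d\gamma}\gamma,\qquad\Delta=h\gamma .$$

By the chain rule, this is the averaged KL divergence between the true and sampled trajectories, started from the true marginal, as the noise range is exhausted. It bounds the averaged output error of any such finite run.

Define $\mathcal E_{\rm DDPM}$ in the same way with $\tilde p$. Let $\mathcal E_{\rm FC}$ be the $b_l$-weighted average of the DDPM errors of the classes. This is the KL error of the label and trajectory together.

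We use two standard identities. The first is the I-MMSE formula $I(Y;z_\gamma)=\frac12\int_0^\gamma\mathbb E\operatorname{tr}\Sigma$ (Guo et al., 2005). The second is the stochastic localization identity $\frac d{d\gamma}\mathbb E\operatorname{tr}\Sigma=-\mathbb E\|\Sigma\|^2$ (see Eldan, 2020). Introduce the within-class covariance

$$W=\sum_la_l\Sigma^l,\qquad 0\preceq W\preceq\Sigma .$$

For any finitely supported prior, the two identities and an integration by parts give

$$\frac12\int_0^\infty\gamma\,\mathbb E\|\Sigma\|^2\,d\gamma=H(Y),\qquad\frac12\int_0^\infty\mathbb E\operatorname{tr}(\Sigma-W)\,d\gamma=H(\ell). \tag{2}$$

The one-step error of DDPM is $\frac\Delta2\mathbb E\operatorname{tr}\Sigma-I(Y;z_{\gamma+\Delta})+I(Y;z_\gamma)$ (Reeves & Pfister, 2025, Lemma 2). Integrating it yields

$$\mathcal E_{\rm DDPM}=c(h)\,n,\qquad\mathcal E_{\rm FC}=c(h)\,(n-H(\ell)),\qquad c(h)=\frac h{\log(1+h)}-1\sim\frac h2. \tag{3}$$

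Thus the error of FC depends only on the class sizes, and it saves at most a fraction $\log L/\log N$. The convexity argument of the DC-DPM paper gives $\mathcal E_{\rm LD}\le\mathcal E_{\rm FC}$. We study the gap in this inequality.

## 3 METHOD

In this section, we first reduce the error of LD to a single number $\mathcal R$. We then bound $\mathcal R$ for arbitrary data, and finally optimize it over partitions.

### 3.1 THE LEADING TERM OF THE ERROR

Define

$$\mathcal R=\frac1{2n}\int_0^\infty\gamma\,\mathbb E\|W\|^2\,d\gamma\in[0,1].$$

**Proposition 1** *There are absolute constants $c,C>0$ such that, for every dataset and partition and all $h\le c/n$,*

$$\left|\frac{\mathcal E_{\rm LD}(h)}{\mathcal E_{\rm DDPM}(h)}-\mathcal R\right|\le Ch\log\frac Nh .$$

By (3), the condition $h\le c/n$ says that the error of DDPM is below a small constant. A given noise range takes a number of steps proportional to $1/h$. Hence $\mathcal R$ is also the ratio of the step counts needed for a small target error.

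### 3.2 A LIMIT FOR ALL DATASETS AND PARTITIONS

**Proposition 2** *For every dataset and every partition into $L$ classes,*

$$n\mathcal R\ \ge\ \frac1L\left(\frac{(n-\log L)^2}{4(n+\log n)}-2\right).$$

*In particular, $\mathcal R\ge1/(4L)-o(1)$ as $N\to\infty$ with $L$ fixed.*

The proof rests on the inequality $\|W\|^2\ge\sum_la_l^2\|\Sigma^l\|^2$. It says that LD pays at least the error of the true class, discounted by the posterior probability of that class. A martingale argument prevents this probability from being too small while the error accumulates.

### 3.3 THE OPTIMAL PARTITION IN HIGH DIMENSION

Now fix $L$ and let $N\to\infty$.

**Assumption 1** *One of the following holds.*

*(a) $y_i=(c_i,e_i)$, where $H(c_J)=o(n)$ and $\max_{i,j}|\langle e_i,e_j\rangle-\mathbf 1_{i=j}|\to0$. In this case put $\theta=1$ and $\gamma_c=2n$.*

*(b) The $y_i$ are independent and uniform on the sphere of radius $\sqrt d$, and $n/d\to\kappa\in(0,\infty)$. In this case put $\theta=(1-e^{-2\kappa})/(2\kappa)$ and $\gamma_c=e^{2\kappa}-1$.*

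In (a), each point consists of shared features $c_i$, whose geometry is arbitrary, and individual details $e_i$, which are nearly orthogonal. The normalization is immaterial, because rescaling the data does not change $\mathcal R$. Case (b) is the regime of exponentially many samples studied by Biroli et al. (2024). In both cases $\gamma_c$ is the *collapse time*, at which the posterior concentrates on one point.

**Proposition 3** *Under Assumption 1, the following hold, with limits in probability where the data or labels are random.*

*(i) Uniformly over all partitions, including those chosen after seeing the data,*

$$\mathcal R\ \ge\ 1-\theta+\theta\,\rho\big(e^{H(\ell\mid z_{\gamma_c/2})}\big)-o(1).$$

*(ii) If the labels are independent and uniform, then $\mathcal R\to1-\theta+\theta\rho(L)$.*

The mechanism is as follows. Near collapse, the posterior consists of one candidate point and a diffuse background. Let $r$ be the odds of the candidate, and suppose that its class holds a fraction $A$ of the background. Within that class the odds are $r/A$. If $A$ is small, the class denoiser commits to the candidate while LD still selects that class only rarely. FC follows the class throughout and pays for its transition in full. The resulting discount is $\rho(1/A)$. The second identity in (2) forces $\mathbb E\log(1/A)\le\log L$, and convexity shows that $A\equiv1/L$ is best.

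Since $\rho$ is decreasing and $H(\ell\mid z)\le\log L$, the propositions give the following.

**Corollary 1** *Under Assumption 1, let $hn\to0$. Then $\mathcal E_{\rm FC}/\mathcal E_{\rm DDPM}\to1$ for all partitions, whereas*

$$\min_{\rm partitions}\frac{\mathcal E_{\rm LD}}{\mathcal E_{\rm DDPM}}\to1-\theta+\theta\rho(L).$$

*Random labels attain this limit. For partitions with $H(\ell\mid z_{\gamma_c/2})\to0$, the ratio $\mathcal E_{\rm LD}/\mathcal E_{\rm DDPM}$ tends to $1$.*

**Corollary 2** *The infimum of $\mathcal R$ over all $N$-point datasets, in any dimension, and all partitions into $L$ classes lies between $1/(4L)-o(1)$ and $\rho(L)+o(1)$. The largest possible gain is therefore of order $L$.*

## 4 EXAMPLES

### 4.1 CLUSTERED DATA

Let $c_i$ take $L$ fixed distinct values, and let $e_i\sim\mathcal N(0,\mathbf I_D/D)$ independently, with $n=o(D)$. Gaussian concentration and a union bound give Assumption 1(a) in probability.

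The natural partition groups points by $c_i$. Its label can be recovered from $z_{\gamma_c/2}$ with error probability tending to zero, so it gains nothing. A random partition of the same data multiplies the error by $\rho(L)$.

### 4.2 EXPONENTIALLY LARGE DATASETS

In case (b), only the fraction $\theta$ of the error that is incurred at collapse can be reduced. This fraction tends to one as $\kappa\to0$ and to zero as $\kappa\to\infty$. Table 1 evaluates the formulas.

Table 1: **Limiting error relative to DDPM**, computed from Corollary 1.

| Data | Sampler and partition | $L=2$ | $L=4$ | $L=10$ | $L=100$ |
|---|---|---|---|---|---|
| Any | FC, any | 1 | 1 | 1 | 1 |
| Clustered | LD, natural | 1 | 1 | 1 | 1 |
| Clustered | LD, random | 0.61 | 0.36 | 0.17 | 0.02 |
| Sphere, $\kappa=0.1$ | LD, random | 0.65 | 0.42 | 0.24 | 0.11 |
| Sphere, $\kappa=1$ | LD, random | 0.83 | 0.72 | 0.64 | 0.58 |

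## 5 RELATED WORK

Earlier work falls into three groups. The first analyzes the single Gaussian kernel (Reeves & Pfister, 2025; Aghapour & Bayraktar, 2026; Wainwright, 2026). Equation (3) is a direct consequence of this work. For $L=1$, the quantity $n\mathcal R$ is Wainwright's denoising growth complexity over the whole noise range. Since (3) is an equality, the gain in Corollary 1 cannot come from a sharper analysis of that kernel or from applying it class by class.

The second group studies richer kernels. Reeves & Pfister (2025) obtain higher orders by matching more posterior moments, and Ishtiaque et al. (2026) prove universality of Gaussian-mixture kernels. Tang et al. (2026) prove Wasserstein convergence for ODE samplers that draw an expert at every step. These results do not optimize over partitions. Empirically, McAllister et al. (2025) find feature clusters better than random partitions for trained experts. That comparison includes learning error, which ours excludes.

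The third group studies abrupt concentration of the posterior. It is called collapse in diffusion models (Biroli et al., 2024) and the all-or-nothing phenomenon in inference (Niles-Weed & Zadik, 2020). Those works locate the transition. Our constant depends on the posterior inside it, which we analyze in Lemma 2.

## 6 CONCLUSION

Redrawing the label can reduce the trajectory error by a factor of order $L$, and on large datasets by no more. In the two high-dimensional models we found the exact optimum, and random labels attain it.

For arbitrary datasets, the bounds in Corollary 2 differ by a factor less than eight. We have not determined whether $\rho(L)$ is the universal constant. Our results concern exact denoisers for the empirical distribution on fine geometric grids. The lower bounds apply to trajectories rather than final samples, and we make no claim about the image quality of trained networks.

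## REFERENCES

Aghapour, A. and Bayraktar, E. When diffusion model can ignore dimension: An entropy-based theory. arXiv:2605.07969, 2026.

Anonymous. DC-DPM: A divide-and-conquer approach for diffusion reverse process. Manuscript.

Biroli, G., Bonnaire, T., de Bortoli, V. and Mézard, M. Dynamical regimes of diffusion models. arXiv:2402.18491, 2024.

Chen, H.-B. and Niles-Weed, J. Asymptotics of smoothed Wasserstein distances. *Potential Analysis*, 2022.

Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 2020.

Guo, D., Shamai, S. and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

Ho, J., Jain, A. and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Ishtiaque, N., Haque, S. A., Alam, K. A. and Jahara, F. Universality of Gaussian-mixture reverse kernels in conditional diffusion. arXiv:2604.13470, 2026.

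McAllister, D. et al. Decentralized diffusion models. arXiv:2501.05450, 2025.

Nelson, E. The free Markoff field. *Journal of Functional Analysis*, 1973.

Niles-Weed, J. and Zadik, I. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

Reeves, G. and Pfister, H. D. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

Tang, C., Xue, X., Wang, F., Zhang, C. and Yin, H. Wasserstein convergence of ODE-based samplers in decentralized diffusion model via velocity field decomposition. arXiv:2606.15835, 2026.

Wainwright, M. J. Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.

# A PROOFS

## A.1 PROOF OF PROPOSITION 1

It is known that the first unmatched moment governs the KL divergence between heavily smoothed laws (Chen & Niles-Weed, 2022). We need a version with a dimension-free remainder.

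**Lemma 1** *Let $U$ be centered and finitely supported, $U'$ a conditional expectation of $U$, $\tilde U$ an independent copy of $U$, and $Z$ an independent standard Gaussian. For $0<r\le\frac12$, put $\psi(x)=(2x/r-1)_+e^{4x^2}$ and $\tau=\mathbb E\psi(\|U-\tilde U\|)$. Then, for an absolute constant $C$,*

$$\Big|\mathrm{KL}(U+Z\,\|\,U'+Z)-\tfrac14\|\operatorname{Cov}U-\operatorname{Cov}U'\|^2\Big|\le Cr^2\|\operatorname{Cov}U\|^2+C\tau .$$

*proof.* The function $\psi$ is convex and nondecreasing, and $\psi(x)\ge e^{4x^2}$ for $x\ge r$. By Jensen's inequality, $\mathbb E\psi(\|U'\|)\le\mathbb E\psi(\|U\|)\le\tau$.

Suppose first that $\mathbb E\|U\|^2>1$. Since $\mathbb E\|U\|^2\le r^2+\tau$, we have $\tau\ge3/4$. The divergence is at most $\frac12\mathbb E\|U-U'\|^2\le C\tau$ by convexity. The covariance term is at most $\mathbb E\|U\|^4\le C\tau$. This settles the case.

Now suppose that $\mathbb E\|U\|^2\le1$. Let $f$ and $g$ be the densities of $U+Z$ and $U'+Z$ relative to the standard Gaussian measure. Jensen's inequality gives $f,g\ge e^{-1/2}$. By Taylor's formula, $f\log(f/g)-f+g=(f-g)^2/(2\xi)$ for some $\xi$ between $f$ and $g$. Hence, in Gaussian norms,

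$$\big|\mathrm{KL}-\tfrac12\|f-g\|_2^2\big|\le C\big(\|f-1\|_3^3+\|g-1\|_3^3\big).$$

Let $Q=\langle U,\tilde U\rangle$, define $Q'$ likewise from $U'$, and set $T=\mathbb E|Q|^3e^{3|Q|}+\mathbb E|Q'|^3e^{3|Q'|}$. The Hermite expansion gives

$$\|f-g\|_2^2=\sum_{k\ge2}\frac{\|\mathbb EU^{\otimes k}-\mathbb EU'^{\otimes k}\|^2}{k!}=\tfrac12\|\operatorname{Cov}U-\operatorname{Cov}U'\|^2+O(T),$$

because $\|\mathbb EU^{\otimes k}\|^2=\mathbb EQ^k$.

Gaussian hypercontractivity (Nelson, 1973) states that $\|\sum_kf_k\|_3^2\le\sum_k2^k\|f_k\|_2^2$ for Hermite components $f_k$ of degree $k$. Therefore

$$\|f-1\|_3^2\le\sum_{k\ge2}\frac{2^k\,\mathbb EQ^k}{k!}\le2\,\mathbb EQ^2e^{2|Q|}.$$

Jensen's inequality gives $\|f-1\|_3^3\le CT$, and the same holds for $g$.

It remains to bound $T$. If $|Q|\le r^2$, then $|Q|^3e^{3|Q|}\le er^2Q^2$. Otherwise $\max(\|U\|,\|\tilde U\|)\ge\sqrt{|Q|}>r$, and $|Q|^3e^{3|Q|}\le6\psi(\|U\|)+6\psi(\|\tilde U\|)$. The same bounds apply to $Q'$. Since $\mathbb EQ'^2\le\mathbb EQ^2=\|\operatorname{Cov}U\|^2$, the lemma follows. $\square$

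*proof of Proposition 1.* Condition on $z_\gamma$, and apply Lemma 1 to $U=\sqrt{h\gamma}\,(Y-\bar y)$ and $U'=\mathbb E[U\mid\ell]$. Then $\operatorname{Cov}U=h\gamma\Sigma$ and $\operatorname{Cov}U-\operatorname{Cov}U'=h\gamma W$. Take

$$s_0=16\big(n+3\log(1/h)\big),\qquad r^2=4hs_0 .$$

For small $c$ we have $r\le1/2$ and $h\le1/64$.

With $s_{ij}=\gamma\|y_i-y_j\|^2$, the remainder is $\tau=\sum_{i\ne j}w_iw_j\psi(\sqrt{hs_{ij}})$. The Bhattacharyya coefficient of two Gaussians gives

$$\mathbb Ew_iw_j\le\mathbb E\sqrt{w_iw_j}=e^{-s_{ij}/8}/N .$$

Also $\psi(\sqrt{hs})\le(s/s_0)e^{s/16}\mathbf 1_{s>s_0}$. Changing variables separately for each pair,

$$\int_0^\infty\mathbb E\tau\,\frac{d\gamma}\gamma\le\frac N{s_0}\int_{s_0}^\infty e^{-s/16}\,ds\le h^3 .$$

Together with (2), this yields

$$\log(1+h)\,\mathcal E_{\rm LD}=\tfrac12h^2n\mathcal R+O(r^2h^2n+h^3).$$

By (3), $\log(1+h)\,\mathcal E_{\rm DDPM}=\frac12h^2n(1+O(h))$. Dividing proves the claim. $\square$

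## A.2 PROOF OF PROPOSITION 2

*proof.* Write $\mathbb P_l$ for the law conditional on $\ell=l$. Inner products of positive semidefinite matrices are nonnegative, so

$$\mathbb E\|W\|^2\ge\sum_l\mathbb E\big[a_l^2\|\Sigma^l\|^2\big]=\sum_lb_l\,\mathbb E_l\big[a_l\|\Sigma^l\|^2\big]. \tag{4}$$

Fix $l$ and work under $\mathbb P_l$, in the filtration of $z$. The within-class weights $u_i=w_i/a_l$ satisfy the filtering equation $du_i=u_i\langle y_i-\bar y^l,d\tilde B\rangle$, where $\tilde B$ is a Brownian motion. By Itô's formula, $H(u)$ has drift $-\frac12\operatorname{tr}\Sigma^l$, and $\operatorname{tr}\Sigma^l$ has drift $-\|\Sigma^l\|^2$. Thus

$$V=H(u)+\tfrac\gamma2\operatorname{tr}\Sigma^l$$

has drift $-\frac\gamma2\|\Sigma^l\|^2$. It starts at $n_l=\log N_l$, and $\mathbb E_lV_\gamma\to0$ by (2) applied to the class.

We first show that $V$ rarely exceeds $K=2(n+\log n)$. With sums over class $l$, consider

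$$\Gamma=\sum_{i,j}\sqrt{u_iu_j}\,e^{\gamma\|y_i-y_j\|^2/8}=\frac{\sum_{i,j}\Lambda\big((y_i+y_j)/2\big)}{\sum_i\Lambda(y_i)}.$$

This is $N_l$ times a likelihood ratio with respect to $\mathbb P_l$. Hence it is a positive martingale started at $N_l$. Jensen's inequality with weights $u_iu_j$ gives

$$\log\Gamma\ge H(u)+\tfrac\gamma4\operatorname{tr}\Sigma^l\ge V/2 .$$

Let $\sigma$ be the first time that $V=K$. The maximal inequality gives $\mathbb P_l(\sigma<\infty)\le N_le^{-K/2}=b_l/n$.

Next, $M=1/a_l$ is a martingale, because $b_l/a_l$ is the likelihood ratio of the unconditional law of $z$ to $\mathbb P_l$. The function $V^2/M$ is jointly convex. By Itô's formula,

$$a_lV^2+\int_0^\cdot V\gamma\,a_l\|\Sigma^l\|^2\,d\gamma$$

is therefore a local submartingale. Up to time $\sigma$ we have $V\le K$ and $a_l\le1$. Stopping at $\sigma\wedge t$ and letting $t\to\infty$ gives

$$b_ln_l^2\le K^2\,\frac{b_l}n+K\,\mathbb E_l\int_0^\infty\gamma\,a_l\|\Sigma^l\|^2\,d\gamma .$$

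Since $K\le4n$, inequality (4) implies

$$n\mathcal R\ge\sum_lb_l^2\Big(\frac{n_l^2}{2K}-2\Big).$$

Put $\beta=\sum_lb_l^2\ge1/L$. Under the weights $b_l^2/\beta$, Jensen's inequality shows that the mean of $n_l=n-\log(1/b_l)$ is at least $n+\log\beta\ge n-\log L\ge0$. Hence

$$n\mathcal R\ge\beta\Big(\frac{(n-\log L)^2}{2K}-2\Big).$$

If the bracket is nonnegative, use $\beta\ge1/L$. Otherwise the claim is trivial. $\square$

## A.3 PROOF OF PROPOSITION 3

Call a prior $\pi$ on finitely many points $v_j$ **$\eta$-flat** if $\max_j\pi_j\le\eta$ and there is an index set $G$ such that

$$|\langle v_i,v_j\rangle-\mathbf 1_{i=j}|\le\eta\quad(i,j\in G),\qquad\sum_{j\notin G}\pi_j(1+\|v_j\|^2)\le\eta .$$

**Lemma 2** *Fix $L$, and let $z_t=tv_J+B_t$ with $J\sim\pi$. As $\eta\to0$, the following hold uniformly over $\eta$-flat priors.*

*(i) For every labelling, $\int_0^\infty\mathbb E\|W\|^2dt\ge\rho(e^{H(\ell)})-o(1)$.*

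*(ii) On average over independent uniform labels, $\int_0^\infty\mathbb E(\|\Sigma\|^2-\|W\|^2)\,dt\ge1-\rho(L)-o(1)$.*

*proof.* We argue along an arbitrary sequence with $\eta\to0$, passing to subsequences freely. In (i) we may assume that $H(\ell)$ converges. In (ii) the labels are part of the probability space.

Let $\mathbb P'$ be the law conditional on $J\in G$. Since $\mathbb P\ge(1-\eta)\mathbb P'$, it suffices to prove lower bounds under $\mathbb P'$. Let $u_j$, $j\in G$, be the posterior weights under $\mathbb P'$. Let $u'_j=u_j/(1-u_J)$, $j\in G\setminus\{J\}$, be the weights with the true point removed. Define

$$r=\frac{u_J}{1-u_J},\qquad X=\log r,\qquad S=\max_ju'_j,\qquad\delta=v_J-\sum_ju'_jv_j .$$

Let $A$ be the $u'$-mass of the class of $J$. Flatness gives $\|\sum_ju'_jv_j\|^2\le S+\eta$. Thus $\|\delta\|^2=1+O(S+\eta)$, and $\frac12\le\|\delta\|^2\le3$ for small $\eta$.

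**Step 1: the occupation measure.** In the filtration that reveals $J$, Itô's formula gives

$$dX=\tfrac12\|\delta\|^2dt+\langle\delta,dB\rangle .$$

So $X$ is a Brownian motion with drift $\frac12$, run with clock $\int\|\delta\|^2dt$, and $X_0\le\log(\eta/(1-2\eta))$. The expected occupation density of this Brownian motion is $2$ above its starting point and at most $2$ below it.

Write $\nu_\eta(F)=\mathbb E'\int_0^\infty F\,dt$. For $f\ge0$ we obtain

$$\nu_\eta(f(X))\le4\int f,\qquad\nu_\eta\big(f(X)\|\delta\|^2\big)=2\int f, \tag{5}$$

where the equality holds for compactly supported $f$ and small $\eta$.

For fixed $K$, the time spent in $\{|X|\le K\}$ has bounded second moment, by the Markov property of the drifted Brownian motion. By Cauchy–Schwarz, path events of vanishing probability contribute $o(1)$ to $\nu_\eta$ on this set. With $t_\eta=\sqrt{\log(1/\eta)}$, we discard three such events:

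- $X$ reaches $-K$ before time $t_\eta$.
- $|\langle v_J,B_t\rangle|>t^{2/3}$ for some $t\ge t_\eta$.
- The nonnegative $\mathbb P$-martingale $\sum_{j\notin G}w_j(1+\|v_j\|^2)$ ever exceeds $\sqrt\eta$.

By (5), the images of $\nu_\eta$ under $(X,A,S)$ have a vague subsequential limit $\nu$ on $\mathbb R\times[0,1]^2$.

**Step 2: translation invariance.** Fix $\lambda\in\mathbb R$, and at a given time $t$ replace $B_t$ by $B_t+\lambda v_J$. This multiplies the unnormalized weight of $j\in G$ by $\exp(\lambda\mathbf 1_{j=J}+O(\eta))$. It therefore sends $(X,A,S)$ to $(X+\lambda,A,S)+O(\eta)$. The density of the shifted Gaussian relative to the original one is

$$\exp\big(\lambda\langle v_J,B_t\rangle/t-\lambda^2\|v_J\|^2/(2t)\big).$$

Outside the discarded events, this is $1+o(1)$ on $\{|X|\le K\}$. Thus $\nu(f(X+\lambda,A,S))\ge\nu(f(X,A,S))$ for every continuous, compactly supported $f\ge0$. As $\lambda$ and $f$ are arbitrary, $\nu$ is invariant under translations of $X$.

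**Step 3: there is no second candidate.** If $X<0$ and $S>s>0$, then some $j\ne J$ has $u_j>s/2$. Given $z_t$, the probability that $J\ne j$ is $1-u_j$. By (5),

$$\nu_\eta(X<0,\,S>s)\le\mathbb E'\!\int_0^\infty\sum_j(1-u_j)\mathbf 1_{u_j>s/2}\,dt=\nu_\eta\big(e^{-X}\mathbf 1_{u_J>s/2}\big)\le\frac8s .$$

A translation-invariant measure that is finite on a half-line is zero. Hence $\nu(S>0)=0$. It follows that $S\to0$ and $\|\delta\|\to1$ in $\nu_\eta$-measure on each set $\{|X|\le K\}$.

By (5) and Step 2, the $(X,A)$-marginal of $\nu$ is the product of $2\,dx$ and the law of some random variable $A_*\in[0,1]$.

**Step 4: the covariances.** Consider a mixture $(1-s)\mu_0+s\mu_1$ of labelled laws, with within-class covariances $W_0$ and $W_1$. Suppose that the two parts contribute masses $p_l,q_l$ and have means $m_0^l,m_1^l$ in class $l$. The law of total covariance gives

$$W=(1-s)W_0+sW_1+\sum_l\frac{p_lq_l}{p_l+q_l}\,(m_1^l-m_0^l)^{\otimes2}. \tag{6}$$

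First let $\mu_1$ be the part of the posterior outside $G$. The coefficients in the sum are at most $q_l$. So, outside the third discarded event, removing this part changes $W$ by $O(\sqrt\eta)$.

Next apply (6) inside $G$, with $\mu_1$ the point mass at $v_J$ and $\mu_0=u'$. Flatness gives

$$\|W_0\|^2\le\sum_{j,k}u'_ju'_k\langle v_j,v_k\rangle^2\le4S+\eta^2,\qquad A\,\|m_0^\ell\|^2\le S+\eta .$$

Only class $\ell$ contributes to the sum in (6), with coefficient

$$g_A(r)=\frac{rA}{(1+r)(r+A)}\le A .$$

The same computation with a single class describes $\Sigma$. We conclude that, in Frobenius norm,

$$W=g_A(r)\,v_Jv_J^\top+O(\sqrt{S+\eta}),\qquad\Sigma=g_1(r)\,v_Jv_J^\top+O(\sqrt{S+\eta}). \tag{7}$$

**Step 5: integration.** Let $\Omega=\{|X|\le K,\ S<1/(1+e^K)\}$. On $\Omega$, the index $J$ is the only one with weight at least $1/(1+e^K)$. So for given $(t,z_t)$, at most one value of $J$ makes $\Omega$ occur. For every nonnegative function $F$ of $(t,z_t)$ and the labelling, it follows that

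$$\mathbb E'F\ge\mathbb E'[F\mathbf 1_\Omega/u_J].$$

Suppose that $F-f(r,A)\to0$ in $\nu_\eta$-measure on each set $\{|X|\le K\}$, for a continuous $f\ge0$. Let $\eta\to0$ and then $K\to\infty$. Using $1/u_J=(1+r)/r$ and $dx=dr/r$, we get

$$\liminf\int_0^\infty\mathbb EF\,dt\ \ge\ 2\,\mathbb E\int_0^\infty f(r,A_*)\,\frac{1+r}{r^2}\,dr .$$

Direct integration gives

$$2\int_0^\infty g_A^2\,\frac{1+r}{r^2}\,dr=\rho(1/A),\qquad\int_0^\infty(g_1-g_A)\,\frac{1+r}{r^2}\,dr=\log\frac1A,$$

with the limiting values at $A=0$. By (7), we may take $F=\|W\|^2$ and $F=\|\Sigma\|^2-\|W\|^2$. This yields

$$\liminf\int\mathbb E\|W\|^2\ge\mathbb E\rho(1/A_*),\qquad\liminf\int\mathbb E\big(\|\Sigma\|^2-\|W\|^2\big)\ge1-\mathbb E\rho(1/A_*). \tag{8}$$

Taking $F=\|\Sigma-W\|\le\operatorname{tr}(\Sigma-W)$ and using (2), we also get

$$\mathbb E\log(1/A_*)\le\liminf H(\ell). \tag{9}$$

**Step 6: conclusion.** The function $x\mapsto\rho(e^x)$ is decreasing on $[0,\infty)$ by (1). It is also convex. Indeed, its second derivative is $2e^xk(x)/(e^x-1)^4$, where

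$$k(x)=e^{2x}+4e^x-5-4xe^x-2x=\sum_{j\ge4}(2^j+4-4j)\frac{x^j}{j!}\ge0 .$$

Jensen's inequality, (8) and (9) prove (i).

For random labels, condition on $J$, $B$ and $\ell$. Then $A$ has mean $1/L$ and variance at most $\sum_ju_j'^2\le S$. By Step 3, $A_*=1/L$ almost surely, and (8) proves (ii). $\square$

**Lemma 3** *Under Assumption 1, there are $\gamma_N\sim\gamma_c$, $\eta_N\to0$, centers $m(z)$ and scales $R_N$ with $\gamma_NR_N^2/2\sim\theta n$, such that the following hold.*

*(i) With probability tending to one, the law of $(Y-m(z_{\gamma_N}))/R_N$ given $z_{\gamma_N}$ is $\eta_N$-flat.*

*(ii) Uniformly over partitions, $\frac12\int_0^{\gamma_N}\gamma\,\mathbb E\|W\|^2d\gamma\ge(1-\theta)n-o(n)$.*

*proof.* We fix a small $\varepsilon>0$ and prove $O(\sqrt\varepsilon)$-flatness at a time $\gamma=(1-O(\varepsilon))\gamma_c$. Letting $\varepsilon\to0$ sufficiently slowly then gives (i).

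The largest weight is controlled by the usual change of measure from channel coding converses. For any probability density $q$, Markov's inequality shows that the density of $z_\gamma$, evaluated at $z_\gamma$, is at least $q(z_\gamma)/n$ with probability at least $1-1/n$. On this event,

$$\log w_J\le\log\frac{\mathcal N(z_\gamma;\gamma Y,\gamma\mathbf I)}{q(z_\gamma)}-n+\log n. \tag{10}$$

Since $\mathbb E\sum_jw_j^2=\mathbb Ew_J$, the convergence $w_J\to0$ in probability implies $\max_jw_j\to0$ in probability.

**Case (a).** Take $\gamma=2(1-\varepsilon)n$ and $R_N=1$. Let $q$ be the density of $\gamma(c_J,0)+B_\gamma$. Since $H(c_J)=o(n)$, the realized value of $c_J$ has prior mass $e^{-o(n)}$ with probability tending to one. Keeping only that component of $q$, the logarithmic ratio in (10) is at most

$$\gamma\|e_J\|^2/2+\langle(0,e_J),B_\gamma\rangle+o(n)=(1-\varepsilon)n+o(n).$$

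Thus $\max_jw_j\to0$.

Let $\bar c$ be the posterior mean of $c_J$. Apply the I-MMSE formula to the first block of $z$. Monotonicity of the MMSE gives $\mathbb E\|c_J-\bar c\|^2\le2H(c_J)/\gamma\to0$. Take $m=(\bar c,0)$ and $G=\{j:\|c_j-\bar c\|\le\varepsilon\}$. Flatness follows from the assumption on the $e_j$ and Chebyshev's inequality. Part (ii) is trivial because $\theta=1$.

**Case (b).** We average over the data as well. Each limit below then holds for almost every dataset along a further subsequence of any given subsequence, which suffices for convergence in probability.

Choose $\gamma$ with $\log(1+\gamma)=2(\kappa-\varepsilon)$, and take $q=\mathcal N(0,\gamma(1+\gamma)\mathbf I)$. By the law of large numbers, the logarithmic ratio in (10) is $(\kappa-\varepsilon)d+o(d)$. Again $\max_jw_j\to0$.

Let $\zeta=z_\gamma/\|z_\gamma\|$, and write

$$y_j=\sqrt d\,\Big(s_j\zeta+\sqrt{1-s_j^2}\;o_j\Big),\qquad o_j\perp\zeta,\quad\|o_j\|=1 .$$

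By rotational symmetry, given $J$, $z_\gamma$ and all the $s_j$, the $o_j$ are independent and uniform on the unit sphere of $\zeta^\perp$. Also $s_J\to s:=\sqrt{\gamma/(1+\gamma)}$ in probability. So $G=\{j:|s_j-s|\le\varepsilon\}$ satisfies $\mathbb P(J\notin G)\to0$.

For $j\ne J$, the spherical cap bound gives $\mathbb P(s_j\ge x)\le(1-x^2)^{(d-1)/2}$ for $0\le x\le1$. Since $N(1-s^2)^{d/2}=e^{\varepsilon d+o(d)}$, Markov's inequality gives $|G|\le e^{O(\varepsilon)d}$ with probability tending to one. The same cap bound and a union bound then give $|\langle o_i,o_j\rangle|=O(\sqrt\varepsilon)$ for all distinct $i,j\in G$.

Take $m=s\sqrt d\,\zeta$ and $R_N^2=d/(1+\gamma)$. The rescaled points are uniformly bounded, and those in $G$ equal $o_j+O(\varepsilon)$. The posterior mass outside $G$ has mean $\mathbb P(J\notin G)\to0$. This proves flatness. Moreover, $\gamma R_N^2/2=(\theta+O(\varepsilon)+o(1))\,n$.

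For (ii), note that $G$ is a list of size $e^{O(\varepsilon)d}$ that contains $J$ with probability tending to one. Fano's inequality gives $H(Y\mid z_{\gamma_N})=o(n)$ once $\varepsilon\to0$. By the I-MMSE formula and (2), for every partition,

$$\frac12\int_0^{\gamma_N}\mathbb E\operatorname{tr}W\,d\gamma\ge n-o(n)-\log L .$$

On the other hand, the estimator $z_\gamma/(1+\gamma)$ shows that $\mathbb E\operatorname{tr}W\le\mathbb E\operatorname{tr}\Sigma\le d/(1+\gamma)$ for every $\gamma$. Half the integral of this upper bound over $[0,\gamma_N]$ is $n+o(n)$. Hence $d^{-1}\mathbb E\operatorname{tr}W\to(1+\gamma)^{-1}$ in $L^1[0,\gamma_c]$, uniformly over partitions. Finally, $\mathbb E\|W\|^2\ge(\mathbb E\operatorname{tr}W)^2/d$, and

$$\frac d2\int_0^{\gamma_c}\frac{\gamma\,d\gamma}{(1+\gamma)^2}=(1-\theta)\kappa d=(1-\theta)n+o(n).\qquad\square$$

*proof of Proposition 3.* Given $z_{\gamma_N}$, the later increments form the same observation model, with the current posterior as prior. Centering at $m$ and rescaling by $R_N$ divides covariances by $R_N^2$ and multiplies time by $R_N^2$. So each integral in Lemma 2 acquires a factor $R_N^2$ in the original coordinates.

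Apply Lemma 2(i) on the flatness event, and use $\gamma\ge\gamma_N$. Averaging over $z_{\gamma_N}$ and using the convexity from Step 6 gives

$$\frac12\int_{\gamma_N}^\infty\gamma\,\mathbb E\|W\|^2d\gamma\ \ge\ \frac{\gamma_NR_N^2}2\Big(\rho\big(e^{H(\ell\mid z_{\gamma_N})}\big)-o(1)\Big).$$

For large $N$ we have $H(\ell\mid z_{\gamma_N})\le H(\ell\mid z_{\gamma_c/2})$. Adding Lemma 3(ii) proves (i).

For (ii), the posterior at time $\gamma_N$ does not depend on the labels. By (2),

$$n(1-\mathcal R)=\frac12\int_0^\infty\gamma\,\mathbb E\big(\|\Sigma\|^2-\|W\|^2\big)\,d\gamma,$$

and the integrand is nonnegative. Restrict the integral to $\gamma\ge\gamma_N$ and apply Lemma 2(ii). The mean of $\mathcal R$ over the labels is then at most $1-\theta+\theta\rho(L)+o(1)$. By (i), every labelling has $\mathcal R\ge1-\theta+\theta\rho(L)-o(1)$. Together these bounds give convergence in probability. $\square$
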